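# The Price of Compressing Files Together with Context Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more bits a context-modelling code can need for a concatenation of arbitrary binary files than for the same files compressed separately. For context-tree weighting (CTW) and any fixed number $m\ge2$ of files of total length $n$, the worst-case ratio is $\Theta(\log n)$. In terms of rates, files that compress separately to a small rate $\rho$ need rate $\Theta(\rho\log(1/\rho))$ together in the worst case, so the loss can be linear in $n$. For the Krichevsky–Trofimov code with the best Markov order, the worst-case ratio is $\Theta((n/\log^2n)^{1/3})$, whether there are two files or arbitrarily many. We also characterize the CTW code length of every string, within a factor $O(\log^3n)$, by a capped count of its substrings. This bounds the CTW ratio for any number of files.

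## 1 Introduction

An archiver can compress the files of a folder one at a time, or it can concatenate them and compress the result. The second method can lose when the files are dissimilar, because one context may call for opposite predictions in two files. We determine how large this loss can be for two standard codes.

Both codes are built on the estimator of Krichevsky and Trofimov (KT) [1]. The $k$-KT code runs one estimator for each context of length $k$. The CTW code of Willems, Shtarkov and Tjalkens [2], extended to unbounded depth in [3], mixes over all context trees. Neither has a mechanism for detecting a change of source. Codes with such mechanisms were developed in [4–6], and O'Neill et al. [7] observed that discounting old data improves CTW on a concatenated corpus.

Vellambi, Cameron and Hutter [8] showed that no such mechanism is needed for a fixed number of i.i.d. files. On their concatenation, both CTW and the $k$-KT code with slowly growing $k$ have redundancy $o(n)$ almost surely, because a long context identifies the file it came from. Related results show that long contexts can replace a finite state, at a small additive cost per symbol [9, 10]. These guarantees say little when the files are highly compressible, or when their models grow with their lengths.

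Another line of work treats a compressor as a function on individual strings. Approximate subadditivity under concatenation is a property of the normal compressors of Cilibrasi and Vitányi [11]. Ferragina, Nitto and Venturini [12] give algorithms for cutting a text into pieces that compress better separately. The worst-case effects of edits and reversal have been studied for dictionary and Burrows–Wheeler compressors [13–15]. We know of no earlier determination of the worst-case effect of concatenation on CTW or on the best-order KT code.

We find its order for both codes, with no assumption on the files. The two answers are far apart: variable-length contexts reduce the price from a power of $n$ to a logarithm. For CTW with an unbounded number of files we do not find the exact order, but we place it between $\log n$ and $\log^3n$.

Section 2 defines the codes and the problem. Section 3 states and proves the three theorems, using lemmas that are proved in Section 4.

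## 2 Notation and Problem Setup

Words are binary, $\varepsilon$ is the empty word, and a *file* is a nonempty word. We write $c_u(x)$ for the number of occurrences of $u$ in $x$, and $\mu_s(x):=\min\{c_{s0}(x),c_{s1}(x)\}$. Logarithms are to base 2. The constants $C,c>0$, and those implied by asymptotic notation, are absolute unless stated otherwise.

### 2.1 The KT Estimator and Context Trees

The KT estimator gives a sequence with $a$ zeros and $b$ ones the probability $\Gamma(a+\frac12)\Gamma(b+\frac12)/(\pi\,(a+b)!)$. Let $f(a,b)$ be minus its logarithm, and let
$$E(a,b):=(a+b)\log(a+b)-a\log a-b\log b .$$
The function $E$ is nondecreasing in each argument and superadditive. With $N=a+b\ge1$ and $\mu=\min\{a,b\}$,
$$2\mu\le E(a,b)\le\mu\log(eN/\mu),\tag{1}$$
$$\max\{1,\ E(a,b),\ \tfrac12\log(N+1)\}\le f(a,b)\le E(a,b)+\tfrac12\log N+1\le2N.\tag{2}$$
The upper bound on $f$ is from [2]. The lower bounds hold because the KT probability is a mixture of i.i.d. probabilities and is at most $4^{-N}\binom{2N}{N}\le(3N+1)^{-1/2}$. We abbreviate $f_s(x):=f(c_{s0}(x),c_{s1}(x))$.

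**Definition 1.** A *tree* is a finite set $T$ of words closed under taking suffixes. Its set of *leaves* $\partial T$ consists of the $|T|+1$ words outside $T$ whose proper suffixes all lie in $T$. Every word outside $T$ ends in exactly one leaf.

Position $t$ of $x$ is *unresolved* if $x_{1:t-1}\in T$. Otherwise, its leaf is the one in which $x_{1:t-1}$ ends. Define $P_T$ by
$$-\log P_T(x):=\#\{\text{unresolved positions}\}+\sum_{s\in\partial T}f_s(x).$$

The tree of all words shorter than $k$ gives the $k$-KT distribution of [8]. The two code lengths that we study are
$$K(x):=\min_{k\ge0}\bigl(-\log P_{k\text{-}KT}(x)\bigr),\qquad L(x):=-\log\sum_T2^{-2|T|-1}P_T(x).$$
The second is the code length of unbounded-depth CTW. By Lemma 1, it is within constant factors of
$$G(x):=\min_TG_T(x),\qquad G_T(x):=|T|+\sum_{s\in\partial T}f_s(x).$$
Note that $G(x)\ge1$ for every file.

**Definition 2.** A *rule* is a tree $T$ with a predicted letter at each leaf. Its *size* is $|T|$. It makes an *error* at a resolved position whose letter differs from the prediction at its leaf.

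Take a tree attaining $G(x)$ and predict the majority letter at each leaf. By (1) and (2), this rule satisfies
$$\text{size}+\text{number of errors on }x\ \le\ G(x).\tag{3}$$

### 2.2 Problem Statement

**Definition 3.** For $\Lambda\in\{K,L\}$ and $2\le m\le\infty$, the **price of joint compression** is
$$R^\Lambda_m(n):=\max\frac{\Lambda(x_1x_2\cdots)}{\Lambda(x_1)+\Lambda(x_2)+\cdots},$$
where the maximum is over lists of at most $m$ files of total length at most $n$. The **worst joint rate** of CTW is
$$\Phi_m(\rho):=\limsup_{n\to\infty}\ \max\frac{L(x_1x_2\cdots)}{n},$$
where the maximum is over lists of at most $m$ files of total length $n$ with $\sum_iL(x_i)\le\rho n$.

The code for the concatenation may use a new order or a new tree, but it is not told where the files begin. The problem is to find the orders of growth of these quantities.

## 3 Main Results

### 3.1 CTW with a Fixed Number of Files

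**Theorem 1 (Main theorem).**

(a) *Let $x_1,\dots,x_m$ be files of total length $n$, and let $\ell=\sum_iL(x_i)$. Then*
$$L(x_1\cdots x_m)\le C\,m\,\ell\log(2+n/\ell).$$

(b) *Let $h\ge5$ and $q\ge2$ be integers, and put $P=h(2h-2)^q$. There are files $x,y$ with*
$$2^hP\le|xy|\le2^{h+2}P,\qquad L(x)+L(y)\le CP,\qquad L(xy)\ge c\,hP.$$

*Consequently, for each fixed $m\ge2$, with implied constants depending on $m$,*
$$R^L_m(n)=\Theta(\log n),\qquad\Phi_m(\rho)=\Theta\bigl(\rho\log(1/\rho)\bigr)\quad\text{as }\rho\to0.$$

We first describe the idea. For (a), each file supplies a rule, and we follow whichever rule has gone longest without an error. This policy appears to need a record of past errors, but Lemma 3 shows that a small context tree computes it.

For (b), let $W=2^h$. Let one file list the words $(1^h0^j)^W$, and the other the words $(1^j0^h)^W$, for $1\le j<h$. Each file has a good tree with about $h^2$ nodes. Only $O(h)$ of its leaves are visited often, so each file costs $O(h^2)$ bits.

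The files disagree about what follows $0^{h-1}1^i$, so a joint tree must read back through the whole run of zeros. In doing so it splits off the contexts $10^j1^i$. There are about $h^2$ of these, and each costs $\frac12\log W=h/2$ bits to learn. The proof uses periods of $q$ such blocks, which produces arbitrarily long files at a fixed rate.

**Proof of (a).** Put $z=x_1\cdots x_m$ and $g=\sum_iG(x_i)\ge m$. For each file, take a rule satisfying (3). A position that is resolved in $x_i$ has the same leaf in $z$, and the number of unresolved positions is at most the size of the rule. Hence, on $z$, rule $i$ makes at most $G(x_i)$ errors inside the $i$th file. These errors cut that file into at most $G(x_i)+1$ error-free intervals.

Merge the rules by Lemma 3. The merged rule has size at most $(2m-1)(g+1)\le4mg-1$. Its number of errors on $z$ is at most
$$\sum_i\bigl[G(x_i)+(m-1)(G(x_i)+1)\bigr]\le2mg .$$
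Lemma 2 gives $L(z)=O(mg\log(2+n/g))$. This expression increases with $g$, and $g=O(\ell)$ by Lemma 1. ∎

**Proof of (b).** Let $W=2^h$ and $\sigma=2h-2$, so that $P=h\sigma^q$. We use the $\sigma$ *blocks*
$$A_j=1^h0^j,\qquad B_j=1^j0^h,\qquad1\le j\le h-1 .$$
The letter $A$ or $B$ is the *type* of the block. The index $j$ is its *value*, and its run of length $j$ is its *short run*. A *pattern* is a concatenation of $q$ blocks. It is even or odd according to the number of its blocks of type $A$.

Choose one pattern $w$ from each class under cyclic shifts of blocks, and call $w^W$ a *segment*. Let $x$ be the concatenation of the even segments, and $y$ that of the odd segments, in any order.

By Burnside's lemma, the number $\nu$ of classes satisfies
$$\sigma^q/q\le\nu\le\sigma^q/q+\sigma^{q/2}\le2\sigma^q/q.$$
So the chosen patterns have total length between $P$ and $4P$, which gives the bounds on $|xy|$. By Lemma 1, it remains to bound $G$. Steps 1–3 treat $x$, and apply equally to $y$.

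*Step 1: a tree for $x$.* Let $\mathcal X$ be the set of substrings of the periodic sequences $\cdots www\cdots$ with $w$ even. Define
$$T=\{v:\ v0\in\mathcal X\text{ and }v1\in\mathcal X\}.$$
This set is closed under suffixes. The number of words of length $k$ in $\mathcal X$ equals $1+\#\{v\in T:|v|<k\}$, and it is at most $4P$. Thus $|T|<4P$.

The block boundaries in a word of $\mathcal X$ are exactly the places where a 0 is followed by a 1. A word that meets at least $q+2$ blocks contains $q$ whole inner blocks, which determine its continuation. Such a word is not in $T$.

*Step 2: few leaves lie in $\mathcal X$.* Call $v\in T$ *bispecial* if both $0v$ and $1v$ are in $\mathcal X$. At least one of them always is. So the number of leaves in $\mathcal X$ is one more than the number of bispecial words.

At most $(h+1)^2\le\sigma^2$ words lie within one block. Suppose that a bispecial word meets $r\ge2$ blocks. Write it as $v=\alpha M\beta$, where $M$ consists of the $r-2$ inner blocks.

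The first run of $v$ can be either continued or terminated on the left. In some occurrence it is therefore the whole short run of a block $F$. Thus $\alpha=0^i$ and $F=A_i$, or $\alpha=1^i0^h$ and $F=B_i$. Likewise, in some occurrence the last run is the whole short run of a block $F'$. Thus $\beta=1^h0^j$ and $F'=A_j$, or $\beta=1^j$ and $F'=B_j$. The triple $(F,M,F')$ determines $v$, so there are at most $\sigma^r$ such words.

If $r=q+1$, the first and last blocks agree in every occurrence of $v$. The two occurrences above then lie in $FMF$ and $F'MF'$. The patterns $FM$ and $F'M$ have the same parity, so $F$ and $F'$ have the same type. Since $\beta$ is a prefix of $F$, we have $j\le i$. Since $\alpha$ is a suffix of $F'$, we have $i\le j$. Hence $F=F'$, which leaves at most $\sigma^q$ words.

In all, there are at most $\sigma^2+\sum_{r=2}^q\sigma^r+\sigma^q\le4\sigma^q$ bispecial words.

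*Step 3: few errors.* At a leaf $s\in\mathcal X$, predict the unique letter $a$ with $sa\in\mathcal X$. By Step 1, after the first $q+2$ blocks of a segment, every position has its leaf in $\mathcal X$ and is predicted correctly. These initial blocks number at most $(q+2)\nu\le4\sigma^q$, and they contain at most $8P$ positions. By (2), the leaves outside $\mathcal X$ contribute at most $16P$ to $G_T(x)$.

We claim that each run of $x$ contains at most three errors at leaves in $\mathcal X$. Consider such an error at the $(i+1)$st letter of a run of the letter $a$, where $1\le i\le h-2$. Its leaf $s$ satisfies $sa\notin\mathcal X$. Since $a^{h-1}\in\mathcal X$, the word $s$ must end in $\bar aa^i$, where $\bar a=1-a$.

Take an occurrence of $s$ in an even periodic sequence. There the final run $a^i$ cannot continue, so it is the short run of a block of value $i$. Raise the value of this block to $i+1$ in every period. The parity is unchanged, and $sa$ occurs in the new sequence unless $s$ contains the previous copy of that run together with the letter before it. So $s$ does contain them. Therefore $i$ is the length of the run $2q$ runs earlier in $x$.

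This determines $i$. The only other possibilities are $i=0$ and $i=h-1$, which proves the claim.

There are thus at most $24\sigma^q$ errors at the leaves in $\mathcal X$. By Step 2 and Lemma 2, these leaves contribute $O(\sigma^q\log(hW))=O(P)$. Hence $G(x)=O(P)$.

*Step 4: every tree is expensive for $xy$.* Let $M$ be any concatenation of $q-1$ blocks. For each block $F$, the word $FMF$ occurs at least $W-1$ times in the segment of the class of $FM$. For $1\le i,j\le h-1$, put
$$v_{M,i}=0^{h-1}M1^i,\qquad u_{M,i,j}=10^jM1^i .$$
The words $v_{M,i}0$, $v_{M,i}1$ and $u_{M,i,j}1$ occur in $B_iMB_i$, $A_{h-1}MA_{h-1}$ and $A_jMA_j$, respectively. Each therefore occurs at least $W-1$ times in $xy$.

The $\sigma^q/2$ words $v_{M,i}$ have the same number of runs and the same first run, so none is a suffix of another. The same holds for the words $u_{M,i,j}$.

Now let $T$ be any tree. Suppose first that at least $\sigma^q/4$ of the words $v_{M,i}$ lie outside $T$. Each ends in a leaf, and their occurrences end at distinct positions. Since $W-1\ge h^2$,
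$$G_T(xy)\ge\sum_{s\in\partial T}\mu_s(xy)\ge(W-1)\sigma^q/4\ge hP/4 .$$

Otherwise, at least $\sigma^q/4$ of them lie in $T$. For each of these and each $j$, the word $u=u_{M,i,j}$ lies in $T\cup\partial T$. A position preceded by $u$ either has a leaf ending in $u$, or has as its entire past a word of $T$ ending in $u$. Each word of $T$ accounts for at most one position and contributes 1 to $G_T$. A leaf used $N$ times contributes at least $\frac12\log(N+1)$.

As $\log(1+N)$ is subadditive, the words of $T\cup\partial T$ that end in $u$ contribute at least $\frac12\log W=h/2$. These sets of words are disjoint for distinct $u$, so
$$G_T(xy)\ge\frac{\sigma^q}{4}\,(h-1)\,\frac h2\ge\frac{hP}{10}.$$
This proves (b).

*The consequences.* Both upper bounds follow from (a). For the lower bound on $R^L_m(n)$, take $q=2$ and the largest $h$ with $2^{h+2}P\le n$. Then $h\sim\log n$.

For $\Phi_m(\rho)$, take the least $h\ge5$ with $C2^{-h}\le\rho$, and let $q\to\infty$. The separate rate is at most $\rho$, while the joint rate is at least $ch2^{-h-2}=\Omega(\rho\log(1/\rho))$. ∎

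### 3.2 CTW with Any Number of Files

The bound in Theorem 1(a) grows with $m$. To remove this dependence, we compare $L$ with the *capped substring count*
$$\kappa(x):=\max_{k\ge1}\ \sum_{|u|=k}\min\Bigl\{1,\frac{c_u(x)}k\Bigr\}.$$

**Theorem 2.** *Every file $x$ of length $n$ satisfies*
$$c\,\kappa(x)\le L(x)\le C\,\kappa(x)\log^3(2n).$$
*Consequently, $R^L_\infty(n)=O(\log^3n)$.*

**Proof.** *Lower bound.* Take a rule satisfying (3), with tree $T$ and $\eta$ errors on $x$. Call a word *consistent* if the rule makes no error on it. A consistent word has two consistent one-letter extensions on the right if it lies in $T$, and one otherwise. So at most $|T|+1$ words of each length are consistent.

Every occurrence in $x$ of an inconsistent word contains an error, so there are at most $k\eta$ such occurrences of length $k$. Hence $\kappa(x)\le|T|+1+\eta\le2G(x)$, and Lemma 1 applies.

*Upper bound.* Write $\kappa=\kappa(x)\ge1$, and consider the tree
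$$T=\{v:\ \mu_v(x)>|v|\}.$$
For a power of two $D\le n$, say that $v$ has *scale* $D$ if $D\le|v|+1<2D$. Every word with $\mu_v(x)>0$ has one of these scales.

Fix $D$ and put $k=3D$. Pad $x$ with zeros on both sides, and consider the at most $4n$ windows of length $k$ that meet $x$. Let $\omega(u)$ be the smaller of $k$ and the number of these windows equal to $u$. Fewer than $2k$ of the windows are not contained in $x$, so the total weight $Z=\sum_u\omega(u)$ satisfies
$$Z\le k\kappa+2k\le9D\kappa .$$
For any word $w$ and any place in a window where it fits,
$$\sum_{u\text{ has }w\text{ at that place}}\omega(u)\ \ge\ \min\{k,c_w(x)\}.\tag{4}$$

Give each word the total weight of the windows that begin with it. The words of weight at least $D$ form a trie with at most $Z/D$ maximal elements. By (4), every $v\in T$ of scale $D$ is a branching node of this trie. So $T$ has at most $9\kappa$ words of scale $D$.

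Next, let $Y$ be a random word with distribution $\omega/Z$, and let $2D<t\le3D$. As $s$ ranges over the leaves of scale $D$, the events "$Y_{1:t-1}$ ends in $s$" are disjoint. Each of them determines $Y_{2D+1:t-1}$, because $|s|\ge D-1$. Also, $\mu_s(x)\le|s|<k$. Conditioning reduces entropy, so (1) and (4) give
$$H(Y_t\mid Y_{2D+1:t-1})\ \ge\ \frac2Z\sum_{s\in\partial T\text{ of scale }D}\mu_s(x).$$
The $D$ left-hand sides sum to at most $H(Y)\le\log(4n)$. Hence the sum on the right is at most $\frac92\kappa\log(4n)$.

There are at most $\log(2n)$ scales. The majority rule on $T$ therefore has size $O(\kappa\log(2n))$ and makes $O(\kappa\log^2(2n))$ errors. Lemma 2 gives the upper bound.

*Concatenation.* Fewer than $k$ windows of length $k$ cross any given file boundary. Hence
$$\kappa(x_1\cdots x_m)\le\sum_i\kappa(x_i)+m-1\le2\sum_i\kappa(x_i),$$
and the bound on $R^L_\infty$ follows. ∎

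### 3.3 The Best Fixed Order

**Theorem 3.** *Uniformly in $2\le m\le\infty$,*
$$R^K_m(n)=\Theta\bigl((n/\log^2n)^{1/3}\bigr).$$

The obstacle here is that one file may need long contexts, while in another file no long context ever repeats.

**Proof.** Let $n$ be large and put $b=\lfloor(n\log n)^{1/3}\rfloor$. We must show that the price is $\Theta(b/\log n)$. Note that $(n\log n)/b=\Theta(b^2)$.

*Lower bound.* Let $h=4b+4$ and $J=\lfloor n/(2h+2)\rfloor$, and take
$$x=(0^h1)^J,\qquad y=0^11\,0^21\cdots0^b1 .$$
Then $|xy|\le n$. At order $h$, the file $x$ has $h+1$ contexts, each always followed by the same letter. The file $y$ has only $b$ ones. Using orders $h$ and $0$, respectively, gives $K(x)+K(y)=O(b\log n)$.

Now code $xy$ with order $k$. If $k\le h/2$, the context $0^k$ alone costs at least
$$E(J,Jh/2)\ge J\log(h/2)=\Omega(b^2).$$
Suppose that $k>h/2$. Any $2b+2$ consecutive letters of $y$ contain a word $10^j1$ with $j\le b$, and this word occurs only once in $xy$. So each position of $y$ after the first $2b+2$ is either unresolved or has a context that is used only once. It costs one bit in either case. Hence $K(xy)=\Omega(b^2)$.

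*Upper bound.* Let $z=x_1\cdots x_m$ have length at most $n$, and put $\ell=\sum_iK(x_i)$. Then $m\le\ell\le n$. Let $k_i\le|x_i|$ be an optimal order for $x_i$, so that
$$K(x_i)=k_i+\sum_{|s|=k_i}f_s(x_i).\tag{5}$$
By (2), the file $x_i$ uses at most $K(x_i)$ contexts of length $k_i$, and $K(x_i)\ge\frac12\log(1+|x_i|)$.

Put $\tau=n^{1/6}$ and $E_k=\sum_{|s|=k}E(c_{s0}(z),c_{s1}(z))$. We show that
$$-\log P_{k\text{-}KT}(z)\le E_k+O(b\ell/\log n)\quad\text{for every }k<b,\tag{6}$$
and then that $E_k=O(b\ell/\log n)$ for some $k<b$.

*Step 1: the cost of learning.* At most $2\ell/\log\tau$ files are longer than $\tau$. Therefore
$$\sum_i\min\{b,|x_i|\}\le\tau\ell+2b\ell/\log\tau=O(b\ell/\log n).\tag{7}$$
This bounds the number of unresolved positions of $z$.

Call a window of length $k$ that starts in $x_i$ *exceptional* if one of the following holds:

1. It starts among the first $k_i$ letters of $x_i$.
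2. It runs past the end of $x_i$.
3. Given the preceding $k_i$ letters, it has probability below $1/\tau$ under the empirical order-$k_i$ transition probabilities of $x_i$.

There are at most $\ell$ windows of the first kind, and (7) bounds the number of the second kind. The empirical log-losses of all letters sum to at most $\ell$, and each letter lies in at most $b$ windows. So there are at most $b\ell/\log\tau$ windows of the third kind.

The remaining windows spell at most $\tau$ words for each file and preceding context, and so at most $\tau\ell$ words in all. In (2), each of these words contributes at most $1+\log n$ beyond its $E$-term. Any other word used $N\ge1$ times contributes at most $1+\frac12\log N\le N$, and all its occurrences are exceptional. Since $\tau\log n=o(b/\log n)$, this proves (6).

*Step 2: choosing the order.* Pad $z$ on the right with zeros. Let $N(v)$ count the occurrences of $v$ that start in $z$. Then $N(v)=N(v0)+N(v1)$, and $N(v)\ge c_v(z)$ for nonempty $v$. For any function $\psi$, telescoping gives
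$$\sum_{|v|<b}\bigl[\psi(N(v0))+\psi(N(v1))-\psi(N(v))\bigr]=\sum_{|u|=b}\psi(N(u))-\psi(|z|).\tag{8}$$
Taking $\psi(t)=-t\log t$ shows that $\sum_{k<b}E_k\le n\log n$. So some $E_k$ is $O(b^2)$, which suffices if $\ell\ge(b\log n)/48$.

Suppose instead that $\ell<(b\log n)/48$. Put $V=n^{1/4}\ell$, and take
$$\psi(t)=\begin{cases}t\ln(eV/t)&0\le t\le V,\\ V&t\ge V.\end{cases}$$
This function is concave, so the bracket in (8) is nondecreasing in $N(v0)$ and in $N(v1)$. When both equal $t\le V/2$, it is $2t\ln2\ge t$. The bracket is therefore at least $\min\{\mu_v(z),V/2\}$.

Call a context of length $k_i$ *frequent* if $x_i$ uses it at least $\tau$ times. Over all files, there are at most $2\ell/\log\tau<b/4$ frequent contexts. Call a position of $x_i$ *regular* if it has a frequent context and carries the majority letter of that context, with ties broken in a fixed way. By (2) and (5), at most $\tau\ell$ positions of $z$ are not regular.

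A window of $b$ regular positions within one file is determined by the file and the context of its first letter. Such windows therefore spell fewer than $b/4$ words. The other windows number at most $b(\tau\ell+m)\le2b\tau\ell$.

For integers $N\ge0$, we have $0\le\psi(N)\le\min\{V,N\ln(eV)\}$. So the right side of (8) is at most
$$bV/4+2b\tau\ell\ln(eV)<bV/2$$
for large $n$. Some $k<b$ therefore satisfies $\sum_{|v|=k}\min\{\mu_v(z),V/2\}<V/2$, and hence $\sum_{|v|=k}\mu_v(z)<V/2$. By (1), $E_k\le V\log(en)=O(b\ell/\log n)$. ∎

We close the section with some remarks.

- **Relation to [8].** For every sufficiently small $\rho$, Theorem 1 gives arbitrarily long pairs with $L(xy)-L(x)-L(y)\ge\rho|xy|$. So the $o(n)$ loss for i.i.d. files does not extend to arbitrary files. Our benchmark is separate compression by the same code. The worst-case question raised in [8] uses piecewise i.i.d. laws as its benchmark.

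- **Other operations.** The quantity $\kappa$ is unchanged by reversal, does not increase on passing to a substring, and increases by at most 1 under a single edit. By Theorem 2, each of these operations increases the CTW code length by a factor of at most $O(\log^3n)$. Transferring stability from a substring count to a compressor in this way follows [14].

- **Sources of the methods.** The policy in Lemma 3 and its error count are analogous to least-recently-used paging [16]. What the lemma adds is the realization by a small tree. Counting through bispecial words is standard in combinatorics on words [17]. The quantity $\kappa$ modifies the substring complexity $\delta$ of [18], which has $\min\{1,c_u\}/k$ in place of $\min\{1,c_u/k\}$. The dyadic argument for Theorem 2 is modelled on Kempa and Kociumaka's bound on Burrows–Wheeler runs [19]. Averaging conditional entropies by the chain rule appears in [10].

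- **What remains open.** We have shown that $c\log n\le R^L_\infty(n)\le C\log^3n$ for large $n$. We do not know whether many files can be worse than two by an unbounded factor.

## 4 Auxiliary Results

**Lemma 1.** *Let $\gamma=\log(4/3)$. Every file satisfies $\gamma G(x)\le L(x)\le4G(x)$.*

**Proof.** A tree $T$ leaves at most $|T|$ positions unresolved. Keeping one term of the mixture gives $L(x)\le3G(x)+1\le4G(x)$.

For the other direction, set $Q_v=1$ and $G_v=0$ if $v$ is never followed by a letter in $x$. Otherwise, set
$$Q_v=\tfrac12\,2^{-f_v(x)}+\tfrac12\,Q_{0v}Q_{1v},\qquad G_v=\min\{f_v(x),\ 1+G_{0v}+G_{1v}\}.$$
The first recursion computes the CTW mixture with the factors for unresolved positions omitted, so $2^{-L(x)}\le Q_\varepsilon$. The second gives $G_\varepsilon=G(x)$.

We show that $Q_v\le2^{-\gamma G_v}$ by downward induction on $|v|$. In the recursive case, put $p=2^{-f_v(x)}\le\frac12$ and $r=Q_{0v}Q_{1v}$. If $r\ge2p$, then
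$$Q_v\le\tfrac34r\le2^{-\gamma(1+G_{0v}+G_{1v})}.$$
If $r<2p$, then $Q_v\le\frac32p\le p^\gamma$, because $p^{1-\gamma}\le\frac23$. Both bounds are at most $2^{-\gamma G_v}$. ∎

**Lemma 2.** *Let $|x|\le n$ and $r\ge1$. Let $S$ be a set of at most $r$ leaves of a tree, with $\sum_{s\in S}\mu_s(x)\le r$. Then*
$$\sum_{s\in S}f_s(x)=O\bigl(r\log(2+n/r)\bigr).$$
*In particular, if a rule of size at most $r-1$ makes at most $r$ errors on $x$, then $L(x)=O(r\log(2+n/r))$.*

**Proof.** The leaves are used at most $n$ times in all. If $r\ge n$, then (2) bounds the sum by $2n$.

Suppose that $r<n$. By symmetry and superadditivity of $E$, together with (1), the $E$-terms in (2) sum to at most $r\log(en/r)$. By concavity, the remaining terms sum to at most $r+\frac r2\log(1+n/r)$.

Finally, a rule makes at least $\mu_s(x)$ errors at each leaf $s$. The last assertion follows from the first and Lemma 1. ∎

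**Lemma 3 (Merging rules).** *Given $m$ rules with trees $T_1,\dots,T_m$, there is a rule of size at most*
$$(2m-1)\Bigl(1+\sum_i|T_i|\Bigr)$$
*with the following property. On every string, it makes at most $m-1$ errors in any interval of positions in which one of the given rules makes none.*

**Proof.** Let $U=\{\varepsilon\}\cup T_1\cup\dots\cup T_m$. Each given rule makes a prediction after every word $v\notin U$. It makes the same prediction after any suffix of $v$ that is outside $U$. In this proof, we count the errors of the given rules only at positions whose past is outside $U$. This can only remove errors.

*The tree.* Write each $v\notin U$ as $v=paw$, where $p$ is its longest prefix in $U$ and $a$ is a letter. Call $w$ the *tail* of $v$. For each letter of the tail, the part of $v$ that precedes it is outside $U$. So $v$ alone determines which rules err at that letter.

Say that a rule is *alive* at $v$ if it makes no error in the tail. Define
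$$T=U\cup\{v\notin U:\ \text{two rules alive at }v\text{ predict differently after }v\}.$$

To see that $T$ is closed under suffixes, let $v=paw\in T\setminus U$, and let $v'\notin U$ be a suffix of $v$. Either $v'$ is a suffix of $w$, or $v'=p'aw$ for a suffix $p'$ of $p$, in which case $p'\in U$. In both cases the tail of $v'$ is a suffix of $w$. So the rules alive at $v$ are alive at $v'$, with the same predictions, and $v'\in T$.

*Its size.* Fix $p\in U$ and a letter $a$. Starting from $pa$, let each rule repeatedly append its own prediction, stopping if the word is in $U$. The resulting $m$ sequences form a trie with at most $m-1$ branching nodes. Every word of $T\setminus U$ whose decomposition begins with this $p$ and $a$ is one of these nodes. Hence
$$|T|\le|U|+2(m-1)|U|=(2m-1)|U|.$$

*Its predictions.* Let $s\in\partial T$. If some rules are alive at $s$, they agree, and we use their prediction. If none is alive, every rule errs in the tail of $s$. We then follow a rule whose last error in the tail is earliest.

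On any string, the prediction at a resolved position thus equals that of a rule whose most recent error is earliest, where no error at all counts as earliest. In the first case, this holds because every such rule is alive. In the second, it holds because all the most recent errors lie in the tail.

*Its errors.* Suppose that rule $i$ makes no error in an interval. Whenever the merged rule errs in that interval, the rule $j\ne i$ that it follows errs too. For the rest of the interval, the most recent error of $j$ is later than that of $i$, so $j$ is not followed again. This can happen at most $m-1$ times. ∎

## References

[1] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, no. 2, pp. 199–207, 1981.

[2] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 653–664, 1995.

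[3] F. M. J. Willems, "The context-tree weighting method: Extensions," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, pp. 792–798, 1998.

[4] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, pp. 1962–1967, 1993.

[5] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 2210–2217, 1996.

[6] J. Veness, M. White, M. Bowling, and A. György, "Partition tree weighting," in *Proc. Data Compression Conference*, 2013, pp. 321–330.

[7] A. O'Neill, M. Hutter, W. Shao, and P. Sunehag, "Adaptive context tree weighting," arXiv:1201.2056, 2012.

[8] B. N. Vellambi, O. Cameron, and M. Hutter, "Universal compression of piecewise i.i.d. sources," in *Proc. Data Compression Conference*, 2018.

[9] N. Merhav and M. Feder, "Universal schemes for sequential decision from individual data sequences," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, pp. 1280–1292, 1993.

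[10] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. STOC*, 2018.

[11] R. Cilibrasi and P. M. B. Vitányi, "Clustering by compression," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, pp. 1523–1545, 2005.

[12] P. Ferragina, I. Nitto, and R. Venturini, "On optimally partitioning a text to improve its compression," arXiv:0906.4692, 2009.

[13] G. Lagarde and S. Perifel, "Lempel-Ziv: a 'one-bit catastrophe' but not a tragedy," in *Proc. SODA*, 2018.

[14] T. Akagi, M. Funakoshi, and S. Inenaga, "Sensitivity of string compressors and repetitiveness measures," arXiv:2107.08615, 2021.

[15] H. Bannai, Y. Fujie, P. Guo, S. Inenaga, Y. Nakashima, S. J. Puglisi, and C. Urbina, "Sensitivity of repetitiveness measures to string reversal," arXiv:2602.14385, 2026.

[16] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, no. 2, pp. 202–208, 1985.

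[17] J. Cassaigne, "Complexité et facteurs spéciaux," *Bull. Belg. Math. Soc.*, vol. 4, no. 1, pp. 67–88, 1997.

[18] T. Kociumaka, G. Navarro, and N. Prezza, "Toward a definitive compressibility measure for repetitive sequences," *IEEE Trans. Inf. Theory*, vol. 69, no. 4, pp. 2074–2092, 2023.

[19] D. Kempa and T. Kociumaka, "Resolution of the Burrows-Wheeler transform conjecture," in *Proc. FOCS*, 2020.
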